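# Finite component catalogs and false negatives in network reconstruction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consistent reconstruction of a linear dynamic network with direct feedthroughs usually relies on a faithfulness assumption, which excludes a zero-measure set of parameters. This justification does not cover networks assembled from a finite catalog of components, since all such networks together have measure zero. In this article we determine which catalogs prevent false negatives in the Granger-Embedding Mixed Delay (GEMD) algorithm. We give a necessary and sufficient arithmetic condition for a component to be detected in every network built from its catalog. For identical links with feedthrough $a\neq0$, GEMD recovers every topology if and only if $1/a$ is not an algebraic integer. We then show that, if the feedthroughs are algebraic and generate the unit ideal, GEMD returns the empty graph on almost every large layered network. When the catalog also contains its nonzero feedthroughs as static gains, so does every method that never infers false positives.

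## I. Introduction

Inferring the graph of a network from passive measurements is a recurring task in engineering, economics and the life sciences. If the links are linear and strictly causal, Granger's test [2] solves it. If direct feedthroughs are present, one can still avoid false positives [3], but the contributions of different paths may cancel and conceal a link. Dimovska and Materassi [1] exhibit such a cancellation, introduce the GEMD algorithm, and argue that the offending, Granger-unfaithful, systems have zero Lebesgue measure. Arguments of this kind originate in the theory of graphical models [4], [5] and have also been developed for VARMA processes [6]. Their limitations for finite samples are quantified in [7].

However, many engineered networks repeat a few standard components, and digital implementations draw their coefficients from a finite set. A zero-measure theorem says nothing about these networks, even with unlimited data. We therefore ask whether a suitable choice of components excludes false negatives for every interconnection, and how much is lost under an unsuitable choice.

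Some related facts are known for static models, where the absence of false negatives is called adjacency-faithfulness [8]. Every undirected graph has a faithful Gaussian model with one common, sufficiently small weight [9]. For directed graphs, tying both gains and noise variances can leave a model with no faithful member [10]. These results concern a fixed graph with adjustable parameters, whereas we fix the parameters and let the graph vary. It is also known that a nonsingular covariance matrix is diagonal if each pair of variables is uncorrelated either marginally or given all the others [11]. This might suggest that an exhaustive search for separating sets must retain at least one link.

Our first contribution is an exact description of the components that GEMD can miss, valid for every finite catalog. The resulting guarantee allows feedback loops and requires neither genericity nor Granger-faithfulness. Our second contribution shows that, for coprime catalogs with algebraic feedthroughs, losing *all* the links is typical in large layered networks. For example, with identical noises and all gains equal to $0.4$, GEMD finds every link of every network. With all gains equal to $0.5$, it finds no link of a large random layered network, with probability tending to one. The use of continued fractions and additive semigroups in that proof is inspired by Salez's construction of trees with a prescribed eigenvalue [12].

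Section II introduces the model and the problem, and Section III gives two examples. Section IV contains the arithmetic criterion, and Section V treats random networks. The longer constructions are in the Appendix.

## II. Background and Problem Statement

We call a real-rational function *causal* if it has no poles in $|z|\ge1$, including infinity. Its *feedthrough* is its value at infinity.

**Definition 1 (Recursive LDIM [1]).** A Linear Dynamic Influence Model is a system
$$y=H(z)y+F(z)u .$$
Here $u$ is white with identity covariance, $F$ is diagonal with $F$ and $F^{-1}$ causal, and $H$ is causal with zero diagonal. Moreover, $(I-H_{JJ})^{-1}$ is causal for every set of nodes $J$. There is a *link* $i\to j$ if $H_{ji}\neq0$. The LDIM is *recursive* if the links with nonzero feedthrough form no directed cycle.

Replacing $y$ by $F^{-1}y$ replaces $H_{ji}$ by the *normalized link* $F_j^{-1}H_{ji}F_i$. This preserves the graph and the closed span of $\{y_k(s):s\le t\}$ for every $k$ and $t$, so it does not affect the tests below. We therefore take $F=I$ unless stated otherwise. If all nodes have the same noise filter, normalization leaves the links unchanged.

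**Definition 2 (Catalog).** A catalog $\Lambda$ is a finite nonempty set of nonzero causal transfer functions. A $\Lambda$-*network* is a recursive LDIM whose normalized links belong to $\Lambda$.

Every recursive LDIM is a $\Lambda$-network for some $\Lambda$. Every acyclic graph with links taken from $\Lambda$ is a $\Lambda$-network, because each $H_{JJ}$ is then nilpotent.

**Problem Statement: Given a catalog, determine which of its components are detected by GEMD in every $\Lambda$-network, and whether all the links of a network can be missed at once.**

### A. Wiener filters and the GEMD algorithm

For $j\notin S$, write the projection of $y_j(t)$ on $y_S(t)$ and the strict past of all nodes as
$$\hat y_{j|S}=\sum_i W_{ji|S}(z)\,y_i .$$
The filters are unique and causal, and $W_{ji|S}(\infty)=0$ for $i\notin S$. In this notation, GEMD [1] treats each pair $\{i,j\}$ as follows.

- **Step 1.** Look for $S\ni i$ with $W_{ji|S}(\infty)=0$. If there is none, draw an undirected edge.
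- **Step 2.** If Step 1 found a set, look for $S\not\ni i$ with $W_{ji|S}=0$. If there is none, draw a double-headed edge from $i$ to $j$. Repeat with $i$ and $j$ exchanged.

Step 1 tests a partial correlation, so it is symmetric in $i$ and $j$. Throughout, the filters are computed from the exact spectrum. A link is *missed* if no edge is drawn between its ends.

**Lemma II.1.** Let $A=I-H$, $A_0=A(\infty)$ and $K=A_0^TA_0$. Let $\bar S$ be the complement of $S$, and let $\mathbf e_j$ be the $j$-th unit vector. Define
$$x_S=0,\qquad K_{\bar S\bar S}\,x_{\bar S}=\mathbf e_j,\qquad q=A_0x .$$
Then $y_j-\hat y_{j|S}=q^Tu$, and for $i\ne j$,
$$W_{ji|S}=-(q^TA)_i=\sum_k q_kH_{ki}-q_i . \tag{1}$$

*Proof.* The variable $q^Tu(t)$ is orthogonal to the past of $y$. Its covariance with $y(t)$ is $A_0^{-1}q=x$, which vanishes on $S$. Furthermore, $q^Tu=q^TA(z)y$, and the feedthrough $q^TA_0=x^TK$ agrees with $\mathbf e_j^T$ on $\bar S$. Hence $q^Tu$ is the projection error. ∎

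**Observation 1.** If $S$ contains the parents of $j$ in the graph of feedthroughs and none of its descendants in that graph, then $q=\mathbf e_j$ and $W_{ji|S}=H_{ji}$. Taking $S$ to be these parents shows that Step 2 finds a set whenever $H_{ji}=0$. Taking all predecessors of the later node in a topological order shows that Step 1 finds a set whenever no feedthrough joins $i$ and $j$. This is the absence of false positives established in [1].

**Observation 2.** If $i\in S$ and $W_{ji|S}=0$, then removing $i$ from $S$ leaves the projection unchanged. If also $H_{ij}=0$, no edge is drawn between $i$ and $j$.

## III. Cancellations in networks with identical links

**Example III.1 (An invisible cube).** Consider the eight nodes
$$y_k=u_k,\qquad y_{k'}=u_{k'}+\sum_{l\ne k}y_l,\qquad k,l\in\{1,2,3,4\}.$$
The topology is a cube, and its twelve links have unit gain. For $S=\{1,2,3',4'\}$,
$$\hat y_{1'|S}=y_2+\tfrac12(y_{3'}-y_1-y_2)+\tfrac12(y_{4'}-y_1-y_2).$$
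The coefficient of $y_2$ is zero, so the link $2\to1'$ is missed. Permuting the indices gives the same conclusion for every link. Thus GEMD returns the empty graph on a connected network, and the result of [11] does not extend to arbitrary conditioning sets.

The second example illustrates the structural unfaithfulness of tied parameters studied in [10].

**Example III.2.** Give the same gain $a\neq0$ to the links $1\to2\to3$, $1\to4$, $3\to4$ and $5\to4$. The inverse covariance of $(y_1,y_3,y_4)$ has quadratic form
$$x_1^2+\frac{(x_3-a^2x_1)^2+(x_4-ax_1-ax_3)^2}{1+a^2}.$$
It has no $x_1x_3$ term. Hence $y_4$ separates $y_1$ from $y_3$, although the path through $y_2$ is open. The network is Granger-unfaithful for every $a\neq0$, and the collider rule of [1], applied to this separating set, orients a link incorrectly.

A guarantee covering all $\Lambda$-networks therefore cannot, in general, be derived from Granger-faithfulness. We next obtain one directly for the topology.

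## IV. An arithmetic criterion for false negatives

### A. Cancellable components

A *monomial of degree $d$* is a product of $d$ nonzero feedthroughs of $\Lambda$, with repetitions allowed. Let $R$ be the ring of integer combinations of monomials, including $1$. Let $\mathfrak a$ be the ideal of $R$ generated by the feedthroughs. Thus $\mathfrak a^d$ consists of the integer combinations of monomials of degree at least $d$.

**Definition 3 (Cancellable component, coprime catalog).** A component $h\in\Lambda$ is *cancellable* if it belongs to
$$\mathcal C=\mathfrak a^2+\sum_{g\in\Lambda}\mathfrak a\,g .$$
The catalog is *coprime* if $1\in\mathfrak a$.

**Theorem IV.1 (Arithmetic criterion).** Let $h\in\Lambda$.

1. If $h$ is not cancellable, GEMD never misses a link equal to $h$, in any $\Lambda$-network. If $h(\infty)\notin\mathfrak a^2$, the link is already detected in Step 1.
2. If $h$ is cancellable, GEMD misses a link equal to $h$ in some acyclic $\Lambda$-network.

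*Proof.* Let $H_{ji}=h$, and apply Lemma II.1 to any $S\not\ni j$. Put $\Delta=\det K_{\bar S\bar S}>0$. Both $A_0$ and $K$ are congruent to the identity modulo $\mathfrak a$. By the adjugate formula, $\Delta x$ and $\Delta q$ have entries in $R$ and are congruent to $\mathbf e_j$. Therefore (1) gives
$$\Delta W_{ji|S}\in h-\Delta q_i+\sum_{g\in\Lambda}\mathfrak a\,g . \tag{2}$$

First suppose that Step 1 finds a set $S\ni i$. Then $x_i=0$, so
$$\Delta q_i=-\sum_lH_{il}(\infty)\,\Delta x_l\equiv-H_{ij}(\infty)\pmod{\mathfrak a^2}.$$
Evaluating (2) at infinity yields $h(\infty)+H_{ij}(\infty)\in\mathfrak a^2$. At most one summand is nonzero, because the LDIM is recursive. Hence $h(\infty)\in\mathfrak a^2$.

Now suppose that Step 2 also finds a set. For that set, (2) gives $h-c\in\sum_g\mathfrak a\,g$ for a constant $c$. Evaluating at infinity shows that $c\in\mathfrak a^2$, so $h\in\mathcal C$. This proves part 1.

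For part 2, we realize a relation witnessing $h\in\mathcal C$ by directed paths and conditioned colliders. Auxiliary nodes equalize the noise variances, which removes all denominators. The complete construction is in Appendix A. ∎

### B. Identical components and rational gains

For a strictly causal catalog, $\mathfrak a=0$ and $\mathcal C=0$, in agreement with the consistency of Granger's test. The following cases allow feedthroughs.

**Corollary IV.2.**

1. Let $\Lambda=\{h\}$ and $a=h(\infty)\ne0$. GEMD recovers the topology of every $\Lambda$-network if and only if $1/a$ is not an algebraic integer.
2. Let $\Lambda$ consist of rational static gains in lowest terms, and let $\rho$ be the greatest common divisor of their numerators. A gain can be missed if and only if $\rho^2$ divides its numerator. The catalog is coprime if and only if $\rho=1$.

*Proof.* In part 1, coprimeness means that $1=\sum_{k\ge1}n_ka^k$ for some integers $n_k$, almost all zero. Equivalently, $1/a$ is a root of a monic integer polynomial. In that case $h=1\cdot h$ is cancellable. Otherwise $a\notin a\mathfrak a=\mathfrak a^2$, and every link is detected.

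In part 2, Bézout's identity shows that $R$ is obtained from $\mathbb Z$ by inverting the denominators. Hence $\mathfrak a=\rho R$ and $\mathcal C=\rho^2R$. The claims follow because $\rho$ is prime to every denominator. ∎

For instance, the catalog $\{0.3,0.6\}$ never produces a false negative. In $\{0.3,0.6,0.9\}$, only the gain $0.9$ can be missed. The catalog $\{0.3,0.4\}$ is coprime.

**Proposition IV.3.** Every component of $\Lambda$ is cancellable if and only if $\Lambda$ is coprime.

*Proof.* If $1\in\mathfrak a$, then $h=1\cdot h\in\mathcal C$ for every $h\in\Lambda$. Conversely, let $\Lambda\subseteq\mathcal C$. Then $\mathfrak a\neq0$, so the vector $\mathbf a$ of feedthroughs is nonzero. Evaluation at infinity gives $\mathbf a=M\mathbf a$ for a matrix $M$ with entries in $\mathfrak a$. Thus $0=\det(I-M)\in1+\mathfrak a$. ∎

## V. Networks in which every link is missed

The construction for Theorem IV.1 conceals one link by adding many others. We now show that links can also conceal one another, and that in large layered networks this happens without any design.

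**Definition 4 (Random layered network).** Fix $L\ge2$ and a probability distribution on $\Lambda\cup\{0\}$ with full support. Take layers $V_1,\dots,V_L$ of $n$ nodes each. Draw the entries $H_{ji}$ with $i\in V_k$, $j\in V_l$ and $k<l$ independently from this distribution, and set all other entries to zero.

### A. A zero-one law for GEMD

**Definition 5 (Block).** A block consists of finite sets $X$ and $Y$, a subset $Y_*\subseteq Y$, a matrix $D\in\mathbb R^{Y\times X}$ and a vector $b\in\mathbb R^X$. The entries of $D$ and $b$ are zero or feedthroughs of $\Lambda$. The *value* of the block is
$$\sum_{k\in Y_*}\beta_k,\qquad\text{where }\beta=(I+DD^T)^{-1}Db .$$

A block describes a static network with links from $X$ to $Y$ and to a target node $j$. The vector $\beta$ contains the regression coefficients of $b^Tu_X+u_j$ on $Du_X+u_Y$. Example III.1 uses a block of value $\frac12+\frac12$.

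**Proposition V.1 (Unit block).** If $\Lambda$ is coprime and its feedthroughs are algebraic numbers, there is a block of value $1$.

*Proof.* See Appendix B. ∎

**Theorem V.2 (Zero-one law).** Let the feedthroughs of $\Lambda$ be algebraic. There are constants $c,C>0$, independent of $n$, such that the following holds for the random layered network with probability at least $1-Ce^{-cn}$.

1. If $\Lambda$ is coprime, GEMD returns the empty graph.
2. If $\Lambda$ is not coprime, GEMD detects at least $cn^2$ links.

*Proof.* In case 2, some component is not cancellable, by Proposition IV.3. All its occurrences are detected, and Hoeffding's inequality gives the claim.

In case 1, fix a block of value $1$ and put $\mu=\max(|X|,|Y|)$. For each nonzero feedthrough $a$, fix $h_a\in\Lambda$ with $h_a(\infty)=a$, and put $h_0=0$.

Consider a link $i\to j$ with $j\in V_l$. A *placement* identifies $X$ with a subset of $V_{l-1}\setminus\{i\}$ and $Y$ with a subset of $V_l\setminus\{j\}$. Call it *good* if:

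- the entries of $H$ from $X$ to $Y\cup\{j\}$ are those of $D$ and $b$, with each $a$ replaced by $h_a$;
- $H_{ki}=H_{ji}$ for $k\in Y_*$, and $H_{ki}=0$ for all other $k\in X\cup Y$.

Fix $\lfloor (n-1)/\mu\rfloor$ disjoint placements. Given $H_{ji}$, they are good independently, each with probability bounded below by a positive constant. A union bound over at most $L^2n^2$ pairs shows that, with the stated probability, every link has a good placement.

For a good placement, set
$$Z=(V_1\cup\dots\cup V_{l-1})\setminus X,\qquad S=Z\cup Y .$$
The set $Z$ contains $i$ and all parents of its own nodes. Hence the past and $y_Z(t)$ span the same space as the past and $u_Z(t)$. After subtracting their projections on this space, $y_Y(t)$ and $y_j(t)$ become $Du_X+u_Y$ and $b^Tu_X+u_j$.

The vector $q$ of Lemma II.1 is therefore supported on $X\cup Y\cup\{j\}$, with $q_j=1$ and $q_Y=-\beta$. By (1),
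$$W_{ji|S}=H_{ji}\Big(1-\sum_{k\in Y_*}\beta_k\Big)=0 . \tag{3}$$
Observation 2 shows that the link is missed. By Observation 1, no edge is drawn between unlinked nodes either. ∎

### B. Other methods without false positives

The next result shows that the failure persists for any method offering the same guarantee as GEMD.

**Theorem V.3 (No link can be certified).** Let $\Lambda$ be coprime with algebraic feedthroughs. There is $\delta>0$, depending only on the feedthroughs, with the following property. Suppose that each nonzero feedthrough $a$ belongs to some $h_a\in\Lambda$ with
$$\sup_{|z|\ge1}|h_a(z)-a|<\delta .$$
Then, with probability at least $1-Ce^{-cn}$, for every link of the random layered network there is a recursive LDIM with the same output process in which its ends are not adjacent. Consequently, every method that has no false positives on recursive LDIMs returns the empty graph.

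*Proof.* See Appendix C. ∎

The hypothesis on $h_a$ holds whenever the catalog contains its nonzero feedthroughs as static gains, whatever its other components are. The alternative LDIMs need not be $\Lambda$-networks. The theorem is thus compatible with identification from additional prior knowledge, such as equality of the noise variances [13].

## VI. Conclusion

For networks built from a finite catalog, an arithmetic condition determines exactly which components GEMD can miss. Some catalogs guarantee the correct topology for every well-posed recursive interconnection. Coprime catalogs with algebraic feedthroughs, including the rational gains $\{0.3,0.4\}$, instead make almost every large layered network invisible.

These are statements about exact spectra. Theorem IV.1 gives no detection margin that is uniform in the size of the network. It applies to arbitrary real feedthroughs, whereas we have proved Proposition V.1 only for algebraic ones. Whether Theorem V.2 extends to all coprime catalogs is left open.

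## VII. Appendix

### A. Proof of Theorem IV.1, part 2

**Algebraic preparation.** A *term* is a product $mg$, where $g\in\Lambda$ and $m$ is a monomial of positive degree. Write
$$h=r+T_+-T_-,$$
where $r\in\mathfrak a^2$ and $T_\pm$ are sums of terms, with repetitions allowed. Since $h\neq0$, some feedthrough is nonzero. By adding the same terms to $T_+$ and $T_-$, we can arrange two properties:

- every component of $\Lambda$ occurs in $T_+=\sum_\gamma m_\gamma g_\gamma$;
- every monomial with a negative coefficient in $r$ is cancelled in $r+T_+(\infty)$.

Put $f=h+T_-=r+T_+$ and $f_0=f(\infty)$. By the second property, there are terms $m'_\eta g'_\eta$ with
$$f_0=\sum_\eta m'_\eta\, g'_\eta(\infty). \tag{4}$$
By the first property, $f=h+T_-$ is an $R$-combination of the $g_\gamma$. Both $rf_0$ and $rg_\gamma(\infty)$ lie in $\mathfrak a^3$, and $\sum_\gamma m_\gamma g_\gamma-f=-r$. We can therefore choose $c_\gamma\in m_\gamma+\mathfrak a^3$ such that
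$$\sum_\gamma c_\gamma g_\gamma-f=-r\Big(1+f_0f+\sum_\gamma g_\gamma(\infty)g_\gamma\Big). \tag{5}$$

**The network.** Take nodes $i,j,w_\gamma,w'_\eta$, called *hubs*. Join $i$ to $j$, $w_\gamma$ and $w'_\eta$ by the links $h$, $g_\gamma$ and $g'_\eta$, respectively. Write each $c_\gamma-m_\gamma$ as a signed sum of monomials of degree at least three. Add the following *channels*, each with its own interior nodes.

1. For each term $mg$ of $T_-$, add a directed path from $i$ to $j$. Its first link is $g$, and its remaining feedthroughs have product $m$.
2. Add directed paths from $j$ to each $w_\gamma$ and $w'_\eta$, with feedthrough products $m_\gamma$ and $m'_\eta$.
3. For each monomial with a plus sign in $c_\gamma-m_\gamma$, add a directed path from $j$ to $w_\gamma$ with that product.
4. For each monomial with a minus sign, write it as $bdm$, where $b,d$ are feedthroughs and $m$ has positive degree. Add two channels
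$$j\to o\leftarrow k\to\cdots\to w_\gamma .$$
In both, $j\to o$ has feedthrough $b$ and $k\to o$ has feedthrough $d$. The products from $k$ to $w_\gamma$ are $m$ and $md^2$, respectively.

Finally, for every channel with an interior node, attach a copy ending at each hub other than its endpoint, with the initial link from $i$ or $j$ deleted. The result is an acyclic $\Lambda$-network. Let $O$ be the set of all nodes of type $o$, including copies.

**The conditional law.** Wiener filters depend only on second moments, so we may take $u$ Gaussian. Condition on the past and on $y_O(t)$. We only need the dependence of conditional means on $y_i$. By linearity, we may set all these values to zero except the past of $y_i$.

Write $x_k=y_k(t)$ and $\xi_g=(g\,y_i)(t)$. Then $\xi_g$ is linear in $g$, with $\xi_1=x_i$ and $\partial\xi_g/\partial x_i=g(\infty)$. The conditional density is proportional to $\exp(-\frac12\sum_k u_k(t)^2)$. In a channel of type 4, the nodes $k$ and $o$ contribute
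$$x_k^2+(bx_j+dx_k)^2=(1+d^2)\Big(x_k+\frac{bd\,x_j}{1+d^2}\Big)^2+\frac{b^2x_j^2}{1+d^2}.$$
The two channels together thus transmit the mean $-bdm\,x_j$ and leave an additional multiple of $x_j^2$ in the exponent.

Each channel delivers the same noise variance as each of its copies. Every hub therefore receives the same total noise variance $v$. Integrating out the interior nodes gives a density proportional to $\exp(-E/2v)$, where, for some $\kappa\ge0$,
$$
\begin{aligned}
E={}&x_i^2+(x_j-\xi_f)^2+\kappa x_j^2+\sum_\gamma(x_{w_\gamma}-\xi_{g_\gamma}-c_\gamma x_j)^2\\
&+\sum_\eta(x_{w'_\eta}-\xi_{g'_\eta}-m'_\eta x_j)^2 .
\end{aligned}
$$

**The tests.** For Step 1, let $S$ consist of $O$, $i$ and all $w'_\eta$. Integrating out the $w_\gamma$ removes the first sum. By (4), the coefficient of $x_ix_j$ in what remains is zero. Hence $W_{ji|S}(\infty)=0$.

For Step 2, let $S$ consist of $O$ and all $w_\gamma$, and set $x_{w_\gamma}=0$. Integrating out the $w'_\eta$ removes the second sum. At $x_j=0$, the remaining form satisfies
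$$\tfrac12\partial_{x_i}E=x_i+f_0\xi_f+\sum_\gamma g_\gamma(\infty)\xi_{g_\gamma},\qquad
\tfrac12\partial_{x_j}E=\sum_\gamma c_\gamma\xi_{g_\gamma}-\xi_f .$$
By (5), the second expression is $-r$ times the first. The first is affine in $x_i$ with slope at least one, so both vanish for some $x_i$. The conditional mean, which is the unique minimizer, therefore has $x_j=0$ for every past of $y_i$. Hence $W_{ji|S}=0$.

Since $H_{ij}=0$, Observation 1 covers the reverse test. The link $i\to j$ is missed. ∎

### B. Proof of Proposition V.1

Let $\mathcal B$ be the set of values of blocks. Disjoint unions show that $\mathcal B$ is closed under addition. For every prime $p$, we find an integer $\ell_p$ not divisible by $p$ such that $\ell_p\mathbb Z\subseteq\mathcal B$. These integers have greatest common divisor one, which gives $1\in\mathcal B$.

**Tails and bundles.** For a nonzero feedthrough $a$, a *tail* of length $m\geq1$ is a path of $m$ nodes alternating between $X$ and $Y$. It starts at a node $k\in X$, and all its gains equal $a$. Given the $Y$-nodes of the tail, the variance of $au_k$ is $\sigma_m(a)$, where
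$$\sigma_0=0,\qquad \sigma_{m+1}=\frac{a^2}{1+\sigma_m}.$$
This is immediate for $m=1$. For $m\ge2$, given the later $Y$-nodes, the first one observes $au_k$ in independent noise of variance $1+\sigma_{m-2}$. The conditional variance is then $a^2/(1+a^2/(1+\sigma_{m-2}))=\sigma_m$.

A *bundle* is a disjoint union of tails, one of length $m_a$ for each nonzero feedthrough $a$. It *feeds* a node if the first node of each tail is linked to that node with the corresponding gain $a$. Given its own $Y$-nodes, the bundle delivers a signal of variance
$$\tau=\sum_a\sigma_{m_a}(a)>0 .$$

**Choice of the lengths.** Fix $p$. Consider the finitely many absolute values $|\cdot|_{\mathfrak p}$ above $p$ on the number field generated by the feedthroughs. We claim that the lengths can be chosen so that $|\tau|_{\mathfrak p}>1$ for all of them.

If $|a|_{\mathfrak p}<1$, induction gives $|\sigma_m(a)|_{\mathfrak p}<1$ for all $m$. To treat the other case, write
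$$\sigma_m(a)=a\,\frac{\varphi_{m-1}}{\varphi_m},\qquad
\varphi_{m+1}=a^{-1}\varphi_m+\varphi_{m-1},\qquad \varphi_{-2}=1,\quad\varphi_{-1}=0 .$$
The denominators are nonzero because $a^m\varphi_m>0$ for $m\ge0$.

If $|a|_{\mathfrak p}\ge1$, this recursion is invertible over the valuation ring. It is therefore purely periodic modulo each power of the maximal ideal, since the quotient rings are finite. Along $m=k!-1$ we obtain $\varphi_m\to0$ and $\varphi_{m-1}\to1$, so $|\sigma_m(a)|_{\mathfrak p}\to\infty$.

Now choose the lengths $m_a$ successively. At every $\mathfrak p$ with $|a|_{\mathfrak p}\ge1$, require $|\sigma_{m_a}(a)|_{\mathfrak p}$ to exceed $1$ and the absolute values of all earlier summands. Each $\mathfrak p$ has at least one such $a$, because $1\in\mathfrak a$. The last such summand strictly dominates all the others, which proves the claim.

Thus $\lambda=1/\tau$ is integral at every prime above $p$. The coefficients of the monic minimal polynomial of $-\lambda$ consequently have denominators prime to $p$. Clearing them gives $\pi\in\mathbb Z[s]$ with $\pi(-\lambda)=0$ and with leading coefficient $\ell_p>0$ prime to $p$.

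**A chain of bundles.** Put $d=\deg\pi+1$. Choose an integer $N\ge2$ so large that all $d$ coefficients of $\psi(s)=\pi(s+N)$ are positive. With $\nu=\lambda+N$, we have $\psi(-\nu)=0$.

Take $Y$-nodes $1,\dots,d$ and disjoint copies of the bundle. Let one copy feed node $1$ and the target $j$. For each $k<d$, let one copy feed $k$ and $k+1$. Add copies feeding single nodes until each of $1,\dots,d$ is fed by exactly $N$ copies.

Given the $Y$-nodes inside the bundles, these $d$ nodes have covariance $\tau(\nu I+P)$, where $P$ is the adjacency matrix of a path. Their covariance with $j$ is $\tau\mathbf e_1$. Their coefficients in the full regression are therefore $(\nu I+P)^{-1}\mathbf e_1$.

Define the monic Chebyshev polynomials by $U_{-1}=0$, $U_0=1$ and $sU_k=U_{k+1}+U_{k-1}$. Their roots lie in $(-2,2)$, whereas $\nu>2$. Substitution verifies that
$$\beta_k=-\frac{U_{d-k}(-\nu)}{U_d(-\nu)},\qquad k=1,\dots,d .$$
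Taking $Y_*=\{k\}$ shows that $\beta_k\in\mathcal B$.

By the recursion, $s^m$ equals $U_m$ plus a nonnegative integer combination of lower $U_k$. Hence $\psi=\sum_{k=1}^d n_kU_{d-k}$ with integers $n_k\ge1$. Evaluating at $-\nu$ gives $\sum_kn_k\beta_k=0$. It follows that each $-\beta_k$ lies in $\mathcal B$, so $\mathcal B$ contains every integer combination of the $\beta_k$.

Finally, $s\psi(s)=\ell_pU_d+\sum_kn'_kU_{d-k}$ with integers $n'_k$. Evaluating at $-\nu$ gives $\ell_p=\sum_kn'_k\beta_k$. Thus $\ell_p\mathbb Z\subseteq\mathcal B$. ∎

### C. Proof of Theorem V.3

Use the components $h_a$ in the proof of Theorem V.2, and take a good placement for the link $i\to j$. Order $\Gamma=Y\cup\{j\}\cup X$ with $Y$ first, then $j$, then $X$.

Apply Gram–Schmidt, in this order, to the entries of $A_{\Gamma\Gamma}(\infty)^{-1}u_\Gamma$. The result is $Qu_\Gamma$, where $Q$ is orthogonal and $QA_{\Gamma\Gamma}(\infty)$ is lower triangular with positive diagonal. Row $j$ of $Q$ is $q^T/\|q\|$, with $q$ as in the proof of Theorem V.2.

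The matrices $Q$ and $A_{\Gamma\Gamma}(\infty)$ depend only on the fixed block. By continuity, there is $\delta>0$, independent of $n$, such that the hypothesis on the $h_a$ keeps every principal minor of $QA_{\Gamma\Gamma}(z)$ bounded away from zero on $|z|\ge1$.

Extend $Q$ by the identity, and put $A'=QA$ and $u'=Qu$. Then $A'y=u'$, and $u'$ is white with identity covariance. Order the nodes as $Z$, then $\Gamma$, then the rest, sorting the first and last groups by layer. In this order $A'$ is block lower triangular, with unit triangular first and last blocks. Each of its principal minors is therefore $1$ or a principal minor of $QA_{\Gamma\Gamma}$, and so has a causal inverse.

It follows that
$$F'=\operatorname{diag}(A')^{-1},\qquad H'=I-F'A'$$
define a LDIM with output $y$. It is recursive because $A'(\infty)$ is lower triangular. By (1) and (3), $A'_{ji}=-W_{ji|S}/\|q\|=0$. Row $i$ is unchanged, so $A'_{ij}=0$ as well.

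A method without false positives cannot join $i$ and $j$ on this LDIM. It receives the same data from the original network, so it cannot join them there either. This holds for every link. ∎
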